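# Min-max (regret) min cut with k scenarios: the exponent k and a fixed-parameter approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the complexity of the min-max and min-max regret versions of the min cut problem depends on the number $k\ge2$ of scenarios. The graph is undirected, with $n$ vertices, $m$ edges and nonnegative integer weights of total $W$. For general $k$, the known exact algorithms take time at least $n^{2k}$. We give a randomized algorithm with running time $mn^k(k\log(nW))^{O(k)}$. It computes all nondominated points, whose number we bound by $n^k(k\log(nW))^{O(k)}$. For fixed $k$, this last bound is tight up to the logarithmic factors. For $k\ge4$, the Min-Weight Clique hypothesis excludes any exponent below $k-1$ in the running time. We also give, for both versions, a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $(k/\varepsilon)^{O(k)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, the exponent of $1/\varepsilon$ cannot be $o(k)$.

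**Keywords:** min-max, min-max regret, min cut, nondominated points, approximation scheme.

## 1 Introduction

When the weights of a graph are uncertain, they can be described by a list of $k$ scenarios. One then looks for a cut minimizing its largest value (min-max version), or its largest excess over the optimum of a scenario (min-max regret version). Both versions of min cut are polynomial for constant $k$ and strongly *NP*-hard when $k$ is part of the input. This was shown by Armon and Zwick [5] for the min-max version, and by Aissi, Bazgan and Vanderpooten [1] for the regret version. The latter authors ask whether algorithms specific to cuts can improve on the general ratio $k$.

The exact algorithms of [1, 5] enumerate the $k$-approximate cuts of the sum of the scenarios, in time $O(mn^{2k})$. Aissi, Mahjoub and Ravi [3] obtain by random contractions a time $\tilde O(n^{2k})$ for the budgeted problem, and $\tilde O(n^3)$ when $k=2$. A similar gap concerns the number of efficient cuts. After work of Aissi, Mahjoub, McCormick and Queyranne [2] on the case $k=2$, Beideman, Chandrasekaran and Xu [6] proved that its worst case lies between $\Omega(n^k)$ and $O(n^{3k-1})$. If factors $\log W$ are allowed, counting approximate cuts gives the exponent $2k$. Karger's bound $O(n^{k+1})$ [12] covers only the cuts that minimize a weighted sum of the scenarios, and a min-max cut need not be of this kind. For hypergraphs of arbitrary rank, a quasi-polynomial algorithm was recently given in [7].

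We show that, when factors $\log W$ are allowed, the right exponent for the number of nondominated points is $k$. Put $L=k\log_2(nW)$. There are at most $n^kL^{O(k)}$ such points, and a randomized algorithm finds all of them in time $mn^kL^{O(k)}$ (Theorem 1). This solves both the min-max and the regret version. Some instances have $\lfloor n/k\rfloor^k$ points (Theorem 2). Under the Min-Weight Clique hypothesis, the exponent of the running time is optimal up to an additive constant (Theorem 3). Unlike the bounds of [2, 3, 6], ours are not strongly polynomial.

For approximate solutions, $k$ leaves the exponent of $n$ altogether. Both versions admit a randomized $(1+\varepsilon)$-approximation in time $(k/\varepsilon)^{O(k)}$ times a polynomial (Theorem 5). They thus have a randomized polynomial time approximation scheme for up to $O(\log n/\log\log n)$ scenarios.

Both algorithms first partition the vertices into $O(k)$ sequences, each meeting the desired cut in a prefix. They then merge sequences, using the fact that the prefix of one often determines the prefix of another. In the exact algorithm, a prefix has to be searched for only when its sequence carries a large share of some scenario, and each scenario pays for one search.

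The first stage uses tree packings as in Karger [11] and random colorings as in [4]. Its aim resembles that of flow augmentation [13]. The observation that every competing cut exceeds some budget is also used in [3]. Analogous results for the different problem of cutting a graph into $k$ parts are due to Gupta, Harris, Lee and Li [10] (exponent $k$) and to Lokshtanov, Saurabh and Surianarayanan [16] (approximation scheme). Our proofs do not use them.

Section 2 gives the definitions and Section 3 the reduction to chains. Exact algorithms are treated in Section 4 and approximation in Section 5. A final section summarizes the results.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple undirected graph. For a weight function $w$ and disjoint sets $A,B\subseteq V$, let $w(A,B)$ be the weight of the edges between $A$ and $B$. Let $\delta X$ be the set of edges with exactly one endpoint in $X$. A *cut* is given by a nonempty proper subset $X$ of $V$, and $V\setminus X$ gives the same cut. When $X$ is fixed, the edges of $\delta X$ are called *crossing edges*.

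Scenario $i\in\{1,\dots,k\}$ is a nonnegative integer weight function $w_i$, with minimum cut value $\lambda_i$. The sum of all weights in all scenarios is $W\ge1$, and $L=k\log_2(nW)$. We study the following problems.

MIN-MAX CUT
**Input:** $G$ and $w_1,\dots,w_k$.
**Output:** A cut $X$ minimizing $\max_i w_i(\delta X)$.

MIN-MAX REGRET MIN CUT
**Input:** $G$ and $w_1,\dots,w_k$.
**Output:** A cut $X$ minimizing $\max_i\,(w_i(\delta X)-\lambda_i)$.

The vector $(w_1(\delta X),\dots,w_k(\delta X))$ is a *nondominated point* if no cut has a different vector that is at most as large in every coordinate. Both problems attain their optimum at a nondominated point.

To *guess* an object means to choose it uniformly at random from a stated set. We analyze the execution in which all guesses are correct for a fixed cut $X$. An execution that becomes undefined, or exceeds the stated number of steps, is abandoned.

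We use three known results.

- If every cut has $w$-value at least $\lambda$, there is a fractional packing of spanning trees of value at least $\lambda/2$ within the capacities $w$ [19]. A packing with at least $3/4$ of the maximum value can be computed in $O(mn\,\mathrm{polylog}\,n)$ operations [8].
- If the edges receive independent uniform weights in $\{1,\dots,2m\}$, then any fixed nonempty family of edge sets has a unique lightest member with probability at least $1/2$ [17].
- If the minimum cut value is positive, all cuts within a factor 2 of it can be listed in polynomial time [18].

## 3 Reduction to chains

In this section there is a single weight function $w$. We first order the vertices (Section 3.1) and then build the chains (Section 3.2). Throughout the paper, $r=16k+1$.

### 3.1 Runs and clusters

Given a linear order of $V$, a *run* of a cut $X$ is a maximal interval contained in $X$ or in $V\setminus X$.

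**Lemma 1** *Suppose that every cut has $w$-value at least $2/3$. After $O(mn\,\mathrm{polylog}\,n)$ preprocessing operations, one can sample a linear order in $O(m\,\mathrm{polylog}\,n)$ operations, so that each cut $X$ with $w(\delta X)\le k$ has at most $r$ runs with probability at least $1/2$.*

**Proof:** Compute a tree packing of value at least $1/4$, and draw a tree with probability proportional to its coefficient. The tree has at most $4k$ crossing edges in expectation, hence at most $8k$ with probability at least $1/2$. List the vertices in depth-first preorder. The tree paths between consecutive vertices use each tree edge at most twice, so the order changes sides at most $16k$ times. $\square$

Fix $0<\eta\le1/r^2$. Two runs $R,R'$ on the same side of $X$ are *linked* if $w(R,R')\ge\eta$. A *cluster* is the union of the runs in a connected component of this relation. If there are at most $r$ runs, then the edges joining different clusters on the same side have total weight less than $r^2\eta/2$.

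### 3.2 Chains

A *chain* is a pair $(U,\mathcal P)$, where $U\subseteq V$ and $\mathcal P$ is a nonempty family of subsets of $U$, totally ordered by inclusion. Its *length* is $|\mathcal P|$, and it is *resolved* if its length is 1. We often name a chain by its set $U$. A *system* is a collection of chains whose sets $U$ partition $V$. It *captures* $X$ if $X\cap U\in\mathcal P$ for each of its chains.

**Lemma 2** *Given $w$, $\eta$ and a linear order, a randomized algorithm using $r^{O(1)}m\log n$ operations has the following property. Let $X$ be a cut with at most $r$ runs and $w(\delta X)\le r$. With probability at least*
$$\Big(\frac{\eta}{r\log n}\Big)^{O(r)}\prod_{K\text{ cluster}}\frac{|K|}{n},$$
*it outputs a system of at most $r$ chains that captures $X$ and satisfies:*

*(a) one chain is $(\{s,t\},\{\{s\}\})$, for some $s\in X$ and $t\notin X$;*

*(b) $|\mathcal P|\le2|K|$ whenever a cluster $K$ meets the chain $(U,\mathcal P)$.*

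**Proof:** A sequence of distinct vertices *reaches* a subset $A$ of a cluster $K$ if one of its initial segments contains $A$ and is contained in $K$. When building a sequence, we skip vertices that are already in it. We use two operations.

*Sweep.* Suppose that $\sigma$ reaches a vertex $z$ of a run $R\subseteq K$. We build $\sigma^+$ and $\sigma^-$, reaching sets $R^+$ and $R^-$ whose union is $R$.

Guess the largest power of two $\ell$ with $2\ell-1\le|R|$. Split the order into consecutive numbered blocks of $\ell$ vertices, the last one possibly shorter. Then $R$ contains a full block $B^*$. Since $|R|<4\ell$, every block meeting $R$ is within distance 3 of $B^*$. Guess the offset $o\in\{-3,\dots,3\}$ from the block of $z$ to $B^*$, and mark each block independently with probability $1/(28r)$.

Now scan $\sigma$. For each vertex $y$, consider the block $B$ at offset $o$ from the block of $y$. If $B$ exists and is marked, append to $\sigma^+$ the vertices of $B$ and of the next three blocks, from left to right. Also append to $\sigma^-$ the vertices of $B$ and of the previous three blocks, from right to left.

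At most $14r$ blocks lie within distance 3 of a block containing an end vertex of a run. With probability at least $1/(56r)$, the block $B^*$ is marked and no other such block is. Assume this. If $y$ leads to a marked block $B\ne B^*$, then $y$ and all vertices appended for it lie in one run. Some vertex $y$, no later than $z$ in $\sigma$, leads to $B^*$. Until then, only vertices of $K$ have been appended. At that point $\sigma^+$ runs from $B^*$ to the right end of $R$, and $\sigma^-$ runs from $B^*$ to its left end, as required.

*Jump.* Suppose that $\sigma$ reaches $A\subseteq K$, and that a run $R'\subseteq K$ disjoint from $A$ has $w(A,R')\ge\eta/2$. Select each edge $e$ independently with probability $\min\{1,w(e)/(4r)\}$. Scan $\sigma$ and list, for each vertex, its neighbors through selected edges.

Since $w(\delta K)\le2r$, no edge of $\delta K$ is selected with probability at least $1/2$. Independently, an edge between $A$ and $R'$ is selected with probability at least $\eta/(16r)$. If both events occur, the new sequence reaches a vertex of $R'$.

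*Reaching all vertices.* Guess the number of runs and their sides. For each cluster $K$, guess a spanning tree of its links, rooted at its longest run. A uniformly random vertex lies in this run with probability at least $|K|/(rn)$. Apply a sweep to the sequence consisting of this vertex. Let $s$ and $t$ be the random vertices of one cluster inside $X$ and of one outside.

Proceed down each tree. If $R'$ is a child of $R$, then $w(R^+,R')\ge\eta/2$ or $w(R^-,R')\ge\eta/2$. Guess which, and apply a jump followed by a sweep. We obtain at most $2r$ sequences such that every vertex is reached by one of them. Extend each sequence arbitrarily to an order of $V$.

*Building the chains.* A *pair* consists of two consecutive vertices of the given order. It is *split* if they lie on different sides of $X$. Let $q\le r-1$ be the number of split pairs. Color all pairs at random with $q$ colors. With probability $q^{-q}$, the $j$-th split pair has color $j$ for every $j$.

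Fix a color, and let $(u^*,v^*)$ be its split pair, with $u^*$ in a cluster $K\subseteq X$ and $v^*$ in a cluster $K'\subseteq V\setminus X$. Guess whether $u^*$ is the left or the right vertex, and write every pair of this color as $(u,v)$ with the same orientation. Guess sequences $\sigma$ and $\tau$ reaching $u^*$ and $v^*$ respectively. Every other pair $(u,v)$ of this color lies in one run. Hence:

- if $u$ precedes $u^*$ in $\sigma$, then $u,v\in K$;
- if $v$ precedes $v^*$ in $\tau$, then $u,v\in K'$.

Keep a pair unless another pair of its color has both an earlier $u$ in $\sigma$ and an earlier $v$ in $\tau$. By the two statements above, $(u^*,v^*)$ is kept. Sort the kept pairs by the position of $u$ in $\sigma$. The positions of $v$ in $\tau$ then decrease. So the list $u_1,v_1,u_2,v_2,\dots$ consists of a part in $K$ followed by a part in $K'$.

Break the given order inside every kept pair of every color. Each resulting segment lies in one run and contains a vertex of a kept pair. In the $q$ lists, replace each vertex by its whole segment. Delete $s$ and $t$, and keep only one occurrence of every other vertex over all lists. The lists now partition $V\setminus\{s,t\}$. Each consists of $a\ge0$ vertices of one cluster inside $X$, followed by $a'\ge0$ vertices of one cluster outside $X$.

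For each nonempty list, guess which of $a,a'$ is smaller, and the least power of two $h>\min\{a,a'\}$. Let $\mathcal P$ consist of the $h$ shortest prefixes if $a\le a'$, and of the $h$ longest otherwise. This gives (b). Adding the chain of (a) completes the system.

Apart from the choice of the root vertices and the coloring, we used $O(r)$ random steps, each succeeding with probability $(\eta/(r\log n))^{O(1)}$. This gives the stated bound. $\square$

## 4 Exact algorithms

We prove the upper bounds (Section 4.1) and then the lower bounds (Section 4.2).

### 4.1 Upper bounds

**Theorem 1** *For $k\ge2$ scenarios with nonnegative integer weights, there are at most $n^kL^{O(k)}$ nondominated points. A randomized algorithm computes all of them, with a cut for each, in time $mn^kL^{O(k)}$ and with probability at least $1/2$. In particular, it solves* MIN-MAX CUT *and* MIN-MAX REGRET MIN CUT *within this time.*

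Call a cut $X$ *isolated* if every other cut $Y$ has $w_i(\delta Y)>w_i(\delta X)$ for some $i$. We shall reduce the theorem to the following statement.

**Proposition 1** *Suppose that all weights are positive. After preprocessing in time $mnL^{O(k)}$, one can sample a cut in time $mL^{O(1)}$, so that each isolated cut is output with probability at least $n^{-k}L^{-O(k)}$.*

Fix an isolated cut $X$ and put $b_i=w_i(\delta X)$. Guess powers $\hat b_i$ of $3/2$ with $b_i\le\hat b_i<3b_i/2$, and let $w=\sum_iw_i/\hat b_i$. Then $w(\delta X)\le k$, and every cut has $w$-value more than $2/3$. Apply Lemma 1, and then Lemma 2 with $\eta=r^{-4}$. The preprocessing computes a tree packing for each possible vector $\hat b$.

#### 4.1.1 Sizes of the clusters

Lemma 2 loses a factor $n/|K|$ for each cluster $K$. We show that this loss is compensated by the shortness of the chains.

Let $n_i$ be the largest integer such that the crossing edges with both endpoints in clusters of size at least $n_i$ have $w_i$-weight more than $b_i/3$. Thus $1\le n_i\le n$.

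**Lemma 3** $\displaystyle\prod_{i=1}^kn_i\cdot\prod_K\frac n{|K|}\le r\,n^k.$

**Proof:** Number the clusters so that $|K_1|\le\dots\le|K_p|$. Then $|K_p|\ge n/r$. It suffices to show that, for each $j<p$, at least $j$ scenarios satisfy $n_i\le|K_j|$. Indeed, this gives $p-1\le k$ and $\prod_in_i\le|K_1|\cdots|K_{p-1}|\,n^{k-p+1}$.

Fix $j<p$, and let $D$ be a nonempty union of some of $K_1,\dots,K_j$. Since $X$ is isolated, some scenario $i$ has $w_i(\delta D)\ge b_i$. We then say that $i$ *covers* $D$. The edges of $\delta D\setminus\delta X$ join different clusters on the same side, so
$$w_i(\delta X\setminus\delta D)\le w_i(\delta D\setminus\delta X)<\hat b_i\,r^2\eta/2<b_i/r^2. \tag{1}$$
A crossing edge with both endpoints in clusters larger than $K_j$ is not in $\delta D$. So (1) gives $n_i\le|K_j|$.

It remains to show that at least $j$ scenarios cover some such union. For each scenario $i$, choose two clusters joined by crossing edges of $w_i$-weight at least $b_i/r^2$. By (1), every union covered by $i$ contains exactly one of these two clusters. The condition that $D$ contains both or neither is a homogeneous linear equation over $GF(2)$ in the $j$ variables describing $D$. Fewer than $j$ such equations have a common nonzero solution. So if fewer than $j$ scenarios covered a union, some nonempty union would be covered by none, a contradiction. $\square$

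#### 4.1.2 Merging chains

We maintain a system that captures $X$. For a chain $(U,\mathcal P)$ and $P\subseteq U$, write
$$P^*=X\cap U,\qquad c_i(P)=w_i(P,U\setminus P).$$
Let $e_i$ and $o_i$ be the $w_i$-weights of the crossing edges with exactly one endpoint and with no endpoint in $U$, respectively. Thus $b_i=c_i(P^*)+e_i+o_i$. The chain is *heavy* for $i$ if $c_i(P^*)>b_i/3$, and *dominant* for $i$ if $c_i(P^*)\ge o_i$.

Each scenario is *open* or *closed* and has a threshold $\theta_i$ known to the algorithm. Initially it is open, with $\theta_i=\hat b_i/3$. It is closed when we resolve a chain $Q_i$ that is heavy and dominant for it. We then set $\theta_i$ to the $w_i$-weight of the crossing edges inside $Q_i$. The operations below keep all unresolved chains disjoint from $\{s,t\}$ and from the sets $Q_i$.

**Lemma 4** *Let $(U,\mathcal P)$ be an unresolved chain that is heavy for at most one open scenario, and is not dominant for that scenario if there is one. Then there are another chain $(U',\mathcal P')$ and a nondecreasing map $g:\mathcal P'\to\mathcal P$ with $g(X\cap U')=X\cap U$. The pair $(U',g)$ can be guessed among $L^{O(1)}$ candidates, each computable in time $mL^{O(1)}$.*

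**Proof:** Guess the open scenario $i_0$ for which $U$ is heavy, and put $c=c_{i_0}$. If there is none, put $c=0$. Let
$$\mathcal F=\{P\in\mathcal P:\ c_i(P)\le\theta_i\text{ for all }i\ne i_0\}.$$
We claim that $P^*\in\mathcal F$, and that every $P\in\mathcal F$ with $c(P)\le c(P^*)$ satisfies
$$c_i(P)+c_i(P^*)\le b_i-e_i/6\qquad\text{for all }i. \tag{2}$$
There are three cases.

- If $i=i_0$, then $c_i(P)\le c_i(P^*)<o_i$, which gives (2).
- If $i$ is closed, then $U$ is disjoint from $Q_i$. Dominance of $Q_i$ gives $c_i(P^*)\le\theta_i$. Also $c_i(P)\le\theta_i\le o_i$, which gives (2).
- If $i\ne i_0$ is open, then $c_i(P^*)\le b_i/3\le\theta_i<b_i/2$. The left side of (2) is at most $5b_i/6$, and $e_i\le b_i$.

Let $P\ne P^*$ be such a member of $\mathcal F$, and let $D=P\triangle P^*$. The set $D$ is nonempty and avoids $s$ and $t$, so it defines a cut other than $X$. Hence $w_i(\delta D)>b_i$ for some $i$. On the other hand,
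$$w_i(\delta D)\le c_i(P)+c_i(P^*)+w_i(D,V\setminus U).$$
By (2), $w_i(D,V\setminus U)>e_i/6$. So some other chain $U'$ has $w_i(D,U')>e_i/(6r)$. Let $J$ be the largest power of two not exceeding the positive integer $w_i(D,U')$, and define on $\mathcal F$
$$h(F)=\lfloor w_i(F,U')/J\rfloor .$$
This function is nondecreasing. Since $P$ and $P^*$ are nested, we have
$$h(P)\ne h(P^*)\qquad\text{and}\qquad e_i<12rJ. \tag{3}$$

Apply this to the nearest member $P$ of $\mathcal F$ below $P^*$ with $c(P)\le c(P^*)$, and to the nearest such member above $P^*$. We obtain functions $h^-$ and $h^+$, and we guess their parameters $(i,U',J)$. If one of these members does not exist, the corresponding function is taken to be zero. Partition $\mathcal F$ into *cells*, the maximal intervals on which both $h^-$ and $h^+$ are constant. By (3), $P^*$ is the unique minimizer of $c$ in its cell. It thus suffices to determine this cell.

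If it is the first cell, a constant map $g$ works, with $U'$ the chain containing $s$. Otherwise one of the two functions, say $h$ with parameters $(i,U',J)$, increases at the start of the cell. The cell then begins with the first $F$ such that $h(F)\ge h(P^*)$. Edges between $X\cap U$ and $X\cap U'$ count in both terms below, and all other edges counted are crossing edges between $U$ and $U'$. Therefore
$$|w_i(X\cap U,U')-w_i(X\cap U',U)|\le e_i<12rJ .$$
So $h(P^*)=\lfloor w_i(X\cap U',U)/J\rfloor+d$ for an integer $d$ with $|d|\le12r$, which we guess.

For $P'\in\mathcal P'$, take the cell containing the first $F$ with $h(F)\ge\lfloor w_i(P',U)/J\rfloor+d$, or the last cell if there is no such $F$. Let $g(P')$ be the first minimizer of $c$ in that cell. The map $g$ is nondecreasing and $g(X\cap U')=P^*$.

We guessed $O(1)$ parameters, each among $L^{O(1)}$ values. All the weights needed along a chain can be computed by prefix sums in time $mL^{O(1)}$. $\square$

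Given such a pair, *merging $U$ into $U'$* replaces the two chains by
$$\big(U\cup U',\ \{P'\cup g(P'):P'\in\mathcal P'\}\big).$$
Since $g$ is nondecreasing, this is a chain. It has the length of $U'$, and the system still captures $X$.

#### 4.1.3 The algorithm

**Proof of Proposition 1:** Starting from the system of Lemma 2, apply repeatedly the first applicable rule below. The algorithm guesses the rule and the chains and scenario involved.

1. If an unresolved chain is heavy and dominant for an open scenario $i$, guess its member $P^*$. Discard its other members and close $i$.
2. If Lemma 4 gives, for some unresolved chain $U$, a correct pair $(U',g)$ such that $U'$ is not longer than $U$, merge $U$ into $U'$.
3. Otherwise, guess $P^*$ for every unresolved chain that is heavy for at least two open scenarios. Determine $P^*$ for the other unresolved chains as explained below. Output the union of the sets $P^*$ and stop.

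When Rule 3 is reached, each of these other chains $U$ satisfies the hypothesis of Lemma 4, because Rule 1 does not apply. The lemma gives a pair $(U',g)$, and $U'$ is strictly longer than $U$, because Rule 2 does not apply. We guess these pairs and compute $X\cap U=g(X\cap U')$ in order of decreasing length. So the output is $X$ if all guesses are correct.

Rule 1 is used at most $k$ times and Rule 2 at most $r$ times. Apart from the guesses of members $P^*$ in Rules 1 and 3, there are $O(k)$ guesses, each among $L^{O(1)}$ values.

We now bound the cost of guessing those members. Property (b) of Lemma 2 is preserved, since a merge gives the new chain the smaller of the two lengths. If a chain $(U,\mathcal P)$ is heavy for $i$, then crossing edges of $w_i$-weight more than $b_i/3$ lie inside $U$. By (b), their endpoints lie in clusters of size at least $|\mathcal P|/2$. Hence
$$|\mathcal P|\le2n_i .$$

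A guess in Rule 1 is charged to the scenario that it closes. In Rule 3, each chain whose member is guessed is heavy for at least two open scenarios. Each scenario has at most two heavy chains, since chains are disjoint. By Hall's theorem, these chains can be charged to distinct open scenarios for which they are heavy. So all these guesses are correct with probability at least $\prod_i(2n_i)^{-1}$.

Including the choice of $\hat b$ and Lemmas 1 and 2, the probability of returning $X$ is at least
$$L^{-O(k)}\prod_K\frac{|K|}n\prod_i\frac1{n_i},$$
which is at least $n^{-k}L^{-O(k)}$ by Lemma 3. $\square$

**Proof of Theorem 1:** Draw independent uniform weights $z(e)\in\{1,\dots,2m\}$, and put $w'_i=(2m^2+1)w_i+z$. These weights are positive, and the logarithm of their total is $O(L)$.

Fix a nondominated point. With probability at least $1/2$, a unique cut $X$ minimizes $z$ among the cuts attaining this point. A cut with a different vector is worse than $X$ by at least 1 in some $w_i$, hence worse in $w'_i$. So $X$ is isolated for $w'_1,\dots,w'_k$.

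By Proposition 1, there are at most $n^kL^{O(k)}$ isolated cuts for every $z$. Their expected number is at least half the number of nondominated points. This proves the first claim.

Drawing $z$ and taking $n^kL^{O(k)}$ samples finds a given nondominated point with probability at least $1/4$. After $L^{O(1)}$ repetitions, all points have been found with probability at least $1/2$. The dominated vectors among the $N$ found are removed with $O(kN\log^kN)$ comparisons [14], which is within the stated time. $\square$

### 4.2 Lower bounds

Let $\Theta$ consist of $k$ internally disjoint paths from $s$ to $t$, each with $N\ge2$ edges. The vertices of path $j$ are $s=v_{j,0},v_{j,1},\dots,v_{j,N}=t$, and its edge number $a$ joins $v_{j,a}$ to $v_{j,a+1}$. For $a\in\{0,\dots,N-1\}^k$, let $X_a=\{v_{j,x}:x\le a_j\}$. By parity, every cut other than the cuts $X_a$ contains two edges of one path.

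The next example is a variant, with distinct values, of the lower bound on efficient cuts in [6].

**Theorem 2** *For all $k,N\ge2$, there is an instance with $n=k(N-1)+2$ vertices, $W=n^{O(k)}$, and $N^k$ nondominated points.*

**Proof:** Let $M=N^k$. In scenario $i$, give weight $M$ to each edge of path $i$ of $\Theta$. To edge $a$ of path $j$, add $aN^{j-1}$ in scenario 1 and $(N-1-a)N^{j-1}$ in scenario 2. The cuts $X_a$ have the vectors $(M+x,\,2M-1-x,\,M,\dots,M)$ for $x=0,\dots,M-1$. These are pairwise incomparable. Every other cut has a value at least $2M$ in some scenario. $\square$

The *Min-Weight Clique hypothesis* (see [15]) states that, for each $k\ge3$ and $\varepsilon>0$, no randomized algorithm finds a $k$-clique of minimum edge weight in time $O(N^{k-\varepsilon})$ in all $N$-vertex graphs with weights bounded by a sufficiently large power of $N$.

**Theorem 3** *Let $k\ge4$ and $\varepsilon>0$. Under the Min-Weight Clique hypothesis, neither* MIN-MAX CUT *nor* MIN-MAX REGRET MIN CUT *with $k$ scenarios can be solved in time $n^{k-1-\varepsilon}(\log W)^{O(1)}$.*

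**Proof:** By binary search, it suffices to solve the following problem. Given symmetric costs $\gamma(x,y)\in\{0,\dots,\Gamma\}$ on $\{0,\dots,N-1\}$ and a bound $B\le k^2\Gamma$, decide whether some $a$ has $\gamma(a):=\sum_{j<l}\gamma(a_j,a_l)\le B$. Here non-edges and equal vertices are given a prohibitive cost.

We define weights $z_1,z_2,z_3$. For $j<l$ and $1\le x,y\le N-1$, add to $\Theta$ an edge between $v_{j,x}$ and $v_{l,y}$ with $z_1$-weight
$$2\Gamma-\gamma(x,y)+\gamma(x-1,y)+\gamma(x,y-1)-\gamma(x-1,y-1)\ \ge0 .$$
This edge is counted $[x\le a_j]+[y\le a_l]-2[x\le a_j][y\le a_l]$ times in $\delta X_a$. The sums over $x$ and $y$ telescope. So the added edges contribute
$$2\gamma(a)-2\Gamma\Big(\sum_ja_j\Big)^2+\sum_ju_j(a_j)$$
for explicit integer functions $u_j$. Let $A$ be the largest value of these functions.

Give edge $x$ of path $j$ the weights $z_1=A-u_j(x)$, $z_2=x$ and $z_3=N-1-x$. All other values of $z_1,\dots,z_k$ are zero. For $\sigma\in\{0,\dots,k(N-1)\}$, put
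$$t_1=2B-2\Gamma\sigma^2+kA,\qquad t_2=\sigma,\qquad t_3=k(N-1)-\sigma,\qquad t_i=0\ \ (i>3).$$
Then $z_i(\delta X_a)\le t_i$ holds for all $i$ exactly when $\sum_ja_j=\sigma$ and $\gamma(a)\le B$.

Let $M=1+\max_i|t_i|$. Scenario $i$ consists of $z_i$, an extra weight $2M$ on every edge of path $i$, and weight $M-t_i$ on a new edge $(s,t)$. The cut $X_a$ has value $3M+z_i(\delta X_a)-t_i$ in scenario $i$. Every other cut has value at least $4M$ in some scenario. So the min-max value is at most $3M$ if and only if some $a$ has $\sum_ja_j=\sigma$ and $\gamma(a)\le B$.

We obtain at most $kN$ instances, each with at most $kN$ vertices and with weights polynomial in $k,N,\Gamma$. An algorithm as in the statement would contradict the hypothesis. For the regret version, apply the reduction of [1, Theorem 6], which adds two vertices and preserves $k$ and the optimal value. $\square$

## 5 Approximation

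We first treat the problem with one budget per scenario (Section 5.1), and then the min-max (regret) versions (Section 5.2).

### 5.1 Budgets

**Theorem 4** *Let $b_1,\dots,b_k>0$ and $0<\varepsilon\le1$, and suppose that some cut $X$ has $w_i(\delta X)\le b_i$ for all $i$. A randomized algorithm finds, with probability at least $1/2$, a cut $Y$ with $w_i(\delta Y)\le(1+\varepsilon)b_i$ for all $i$. Its running time is $(k/\varepsilon)^{O(k)}$ times a polynomial in the input size.*

**Proof:** Scale so that $b_i=1$, and let $w=\sum_iw_i$. If a minimum cut for $w$ has value at most 1, return it. Otherwise apply Lemma 1, assume that $X$ has at most $r$ runs, and put $\eta=\varepsilon/(2r^2)$.

*Reduction to two clusters.* Let $H$ be the graph on the runs in which $R$ and $R'$ are adjacent if $w(R,R')\ge\eta$, whatever their sides. It is connected, since every cut has $w$-value more than 1. Let $A$ be a component of the subgraph induced by the runs inside $X$, and let $B$ be a component of $H-A$. Both $B$ and $H-B$ are connected.

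Let $X'$ be the union of the runs outside $B$. It has at most $r$ runs and exactly two clusters. An edge of $H$ leaving $B$ joins a run of $A$ to a run outside $X$. Hence $w(\delta X'\setminus\delta X)\le r^2\eta$. So $w_i(\delta X')\le1+\varepsilon/2$ for all $i$, and $w(\delta X')\le r$. Lemma 2 gives a system capturing $X'$ with probability at least $(\varepsilon/(k\log n))^{O(k)}/n$.

*Tables.* Put $\theta=\varepsilon/(6r^3)$. We maintain a partition of $V$ into *parts*, each a union of some number $\mu(U)$ of the original chains. A part $U$ has reference sets $P_1\subseteq P_2\subseteq\dots\subseteq U$. For each index $a$, it has a *table* $T_a$ of subsets of $U$, such that
$$w(Z\triangle P_a,\,V\setminus U)\le(\mu(U)-1)\,r\theta\qquad\text{for all }Z\in T_a. \tag{4}$$
A set $Y$ is *represented* if, for each part $U$, the set $Y\cap U$ belongs to one of its tables. Initially the parts are the chains, the reference sets are their members, and $T_a=\{P_a\}$. So $X'$ is represented. Every represented set, now and later, contains $s$ and not $t$, and is therefore a cut.

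*One merge.* Suppose that there are at least two parts, and that a represented cut $Y$ has $w_i(\delta Y)\le2$ for all $i$. Take any part $U$. For each other part $U'$, put $h_{U'}(a)=\lfloor w(P_a,U')/\theta\rfloor$. A *cell* is a maximal interval of indices on which all these functions are constant.

For a cell $C$, let $P_C$ be its first reference set and $T_C$ the union of its tables. By (4),
$$w(Z\triangle P_C,\,V\setminus U)\le\mu(U)\,r\theta\qquad\text{for all }Z\in T_C. \tag{5}$$

Let $Y\cap U\in T_a$, and let $C$ be the cell of $a$. If $C$ is the first cell, take any other part $U'$, and let $g$ map all its indices to $C$.

Otherwise some $h_{U'}$ increases at the start of $C$, so $C$ begins with the first index at which $h_{U'}$ is at least $h_{U'}(a)$. Denote the reference sets and tables of $U'$ by $P'_x$ and $T'_x$, and let $Y\cap U'\in T'_{a'}$. By (4),
$$|w(P_a,U')-w(P'_{a'},U)|\le w(\delta Y)+2r^2\theta\le2k+1 .$$
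Guess $U'$ and the integer $d=h_{U'}(a)-\lfloor w(P'_{a'},U)/\theta\rfloor$, among $(k/\varepsilon)^{O(1)}$ possibilities. Let $g(x)$ be the cell containing the first index at which $h_{U'}$ is at least $\lfloor w(P'_x,U)/\theta\rfloor+d$, or the last cell if there is none.

In both cases, $g$ is nondecreasing and sends an index of a table containing $Y\cap U'$ to $C$. Replace $U$ and $U'$ by $U''=U\cup U'$, with reference sets $P'_x\cup P_{g(x)}$ and tables
$$\{Z'\cup Z:\ Z'\in T'_x,\ Z\in T_{g(x)}\}.$$
The new reference sets are nested. Condition (4) holds for $U''$, by (4) for $U'$ and (5). The cut $Y$ is still represented.

Now prune each new table. Put $c_i(Z)=w_i(Z,U''\setminus Z)$. Delete the sets with some $c_i(Z)>2$, and keep one set for each value of the vector $(\lfloor c_i(Z)/\theta\rfloor)_i$. At most $(1+2/\theta)^k$ sets remain in each table.

Replace $Y\cap U''$ by the set kept for its vector in its table. In each scenario, the weight cut inside $U''$ grows by at most $\theta$. By (4), the weight cut between $U''$ and its complement grows by at most $2r^2\theta$. So we obtain a represented cut whose value in each scenario has grown by at most $3r^2\theta$.

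*Conclusion.* After fewer than $r$ merges, one part remains. One of its tables contains a cut whose value in every scenario is at most $1+\varepsilon/2+3r^3\theta=1+\varepsilon$. The same bound justifies the assumption $w_i(\delta Y)\le2$ at every merge. We find such a cut by inspecting the tables.

Each part has at most $n+1$ indices, so one trial takes $(k/\varepsilon)^{O(k)}$ times polynomial time. It succeeds with probability at least $(\varepsilon/(k\log n))^{O(k)}/n$. Since $(\ln n)^q\le q!\,n$ for every positive integer $q$, repeating the trial gives the result. $\square$

### 5.2 Min-max (regret) versions

**Theorem 5** *For $0<\varepsilon\le1$,* MIN-MAX CUT *and* MIN-MAX REGRET MIN CUT *have randomized $(1+\varepsilon)$-approximation algorithms whose running time is $(k/\varepsilon)^{O(k)}$ times a polynomial in the input size.*

**Proof:** We treat the regret version. For the min-max version, replace every $\lambda_i$ by 0.

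Let $R^*$ be the optimal value. One minimum cut computation gives $\rho=\min_X\sum_i(w_i(\delta X)-\lambda_i)$, and $\rho/k\le R^*\le\rho$. If $\rho=0$, the cut found is optimal. Assume $\rho>0$.

For each scenario with $\lambda_i>0$, list all cuts of value at most $2\lambda_i$. If $R^*\le\lambda_i$ for some $i$, an optimal cut is among those listed.

Otherwise, apply Theorem 4 with $b_i=\lambda_i+R$, for the values $R=(1+\varepsilon)^j\rho/k$, $j\ge0$, not exceeding $(1+\varepsilon)\rho$. One of them satisfies $R^*\le R\le(1+\varepsilon)R^*$. For this value $b_i\le2R$, so the cut returned has maximum regret at most $(1+2\varepsilon)R$. Return the best cut found, and rescale $\varepsilon$. $\square$

The dependence on $\varepsilon$ cannot be much improved.

**Theorem 6** *Under the randomized Exponential Time Hypothesis, neither problem has a $(1+\varepsilon)$-approximation algorithm with running time $f(k)\,(n/\varepsilon)^{o(k)}$, for any computable function $f$, even when the weights are polynomial in $n$.*

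**Proof:** Apply the reduction of Theorem 3 to the unweighted $k$-clique problem, with $\Gamma=1$ and $B=0$. Then $M$ is polynomial in $k$ and $N$. Taking $\varepsilon=1/(4M)$ decides whether the optimal value is at most $3M$. We would thus solve $k$-clique in time $f'(k)N^{o(k)}$, which the hypothesis excludes [9]. $\square$

## 6 Conclusions

Table 1 collects the bounds for undirected graphs with $k$ scenarios. All the new algorithms are randomized, and $L=k\log_2(nW)$.

| Problem | Earlier bound | This paper | Lower bound |
|---|---|---|---|
| Number of nondominated points | $O(n^{3k-1})$ [6] | $n^kL^{O(k)}$ | $\lfloor n/k\rfloor^k$ |
| Min-max (regret), exact | $O(mn^{2k})$ [1, 5] | $mn^kL^{O(k)}$ | $n^{k-1-o(1)}$ for $k\ge4$ (Min-Weight Clique) |
| Min-max (regret), ratio $1+\varepsilon$ | the exact algorithms | $(k/\varepsilon)^{O(k)}\,\mathrm{poly}$ | no $f(k)(n/\varepsilon)^{o(k)}$ (randomized ETH) |

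Table 1: Dependence on the number of scenarios

Enumerating approximate cuts treats each scenario as worth a factor $n^2$. The results above show that it is worth a factor $n$ for exact solutions, up to logarithmic terms, and no power of $n$ for approximate ones.

Three questions remain open. The first is whether the factors $\log W$ can be removed from Theorem 1. The second is whether the algorithms can be made deterministic. The third is whether the factor $k^{O(k)}$ in Theorem 5 can be reduced to $2^{O(k)}$, which would extend the approximation scheme to $O(\log n)$ scenarios.
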